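\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TMEC}{\textsc{TMEC}}

\title{Threshold Minimum Edge Cut without Trees:\\
A Short Proof of the Logarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The threshold minimum edge cut problem (\TMEC) asks for a cheapest set of edges
that separates at least $k$ terminals from a root, in an undirected graph with
nonnegative edge costs. The known $O(\log n)$ approximation runs a dynamic
program on R\"acke's decomposition trees. We give a short direct proof that needs
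neither the trees nor the dynamic program. It solves a linear program, carves
the graph into clusters in one pass of region growing, and picks clusters
greedily. The only outside result it uses is that linear programs can be solved
in polynomial time. The algorithm is deterministic, always meets the quota, and
has approximation ratio at most $10+5\ln k$.
\end{abstract}

\section{Introduction}

Separating a given set of terminals from a root is a minimum cut problem. If we
must separate at least $k$ terminals and may choose which ones, the problem
becomes NP-hard. This is the threshold minimum edge cut problem, \TMEC.

The main theorem of Duan~\cite[Theorem~5]{Duan} is a randomized polynomial-time
algorithm for \TMEC{} with expected ratio $O(\log n)$ on all undirected
$n$-vertex graphs. Its proof solves the problem on trees by dynamic programming
and leaves the passage from graphs to trees to R\"acke's
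theorem~\cite{Racke}. Most of the difficulty lies in that theorem. To prove it,
one first embeds metrics into trees by carving balls at every distance scale. One
then uses a minimax or multiplicative-weights argument to turn trees that preserve
distances into a distribution of trees that preserves cuts.

\paragraph{Our result.}
We prove that \TMEC{} on undirected graphs with nonnegative edge costs has a
deterministic polynomial-time $(10+5\ln k)$-approximation. Since $k<n$, this
contains Duan's theorem and its high-probability version. The proof has three
steps.
\begin{enumerate}[leftmargin=*]
    \item A linear program selects each terminal $t$ to an extent $y_t$, under a
    budget $B\le\OPT$. It requires the budget to hold also when conditioned on
    the selection of any one terminal.
    \item One pass of region growing, in decreasing order of $y_t$, produces
    disjoint clusters that meet the quota fractionally at cost
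    $O(\log(k+1))B$. Thanks to the conditional budgets, each cluster also lies
    inside a ball that avoids the root and has a boundary of cost
    $O(\log(k+1))B$.
    \item We take clusters in order of cost per terminal until the quota is met.
    The fractional solution pays for all but the last cluster, and we replace
    the last cluster by its ball.
\end{enumerate}

Thus a single round of ball carving takes the place of the hierarchy of
partitions, the minimax step, and the dynamic program. The shortcut is available
because the quota is one-sided: enlarging the last cluster cannot make a solution
infeasible. Duan's two planar results rest on a separate reduction to planar
balanced cut, and we do not revisit them.

\section{Related Work}

Hayrapetyan, Kempe, P\'al, and Svitkina proved NP-hardness and constant-factor
bicriteria bounds for cutting off many vertices from a source~\cite{HKPS}.
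Svitkina and Tardos obtained an $O(\log^2 n)$ approximation~\cite{ST}. Li and Zhang
used R\"acke's trees to get ratio $O(\log n)$ for a closely related size-bounded
cut problem~\cite{LZ}. The $O(\log n)$ bound for \TMEC{} itself is also the
one-group case of a theorem of Dinitz, Srinivasan, Tsepenekas, and
Vullikanti~\cite[Theorem~3.2]{DSTV}, whose proof follows the same route as Duan's.

R\"acke's theorem builds on the tree embeddings of Fakcharoenphol, Rao, and
Talwar~\cite{FRT}. Streamlined accounts appear in~\cite{AF}
and~\cite[Chapter~15]{WS}, and Hajiaghayi recently obtained a logarithmic bound
with spanning trees~\cite{Hajiaghayi}. These results represent all cuts at once.
They therefore also handle two-sided size constraints, as in minimum bisection,
which our argument does not.

The closest work in technique is the rounding of relaxations for small-set
expansion, developed by Bansal et al.~\cite{Bansal}. Hasan and Chwa obtained a
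ratio logarithmic in the size of the set~\cite{HC}, and Anand, Lee, Li, and
Saranurak extended it to terminals~\cite{ALLS}. Those guarantees are bicriteria.
We know of no earlier $O(\log k)$ approximation for \TMEC{} that meets the full
quota.

The individual tools below are not new. Region growing with a seed volume is due
to Leighton and Rao~\cite{LR} and to Garg, Vazirani, and Yannakakis~\cite{GVY}.
It has been used with a different metric for each center in work on multi-route
cuts~\cite{BC,GSS}. Multiplying a constraint by a variable and linearizing is the
lifting step of Sherali and Adams~\cite{SA}. Forming clusters in decreasing order
of fractional coverage, and then rounding a knapsack problem on the clusters,
comes from center problems with outliers~\cite{CGK,HPST}. Our contribution is
their combination, in which one lifted constraint both limits the loss in region
growing and pays for the last knapsack item.

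\section{Preliminaries}

Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices with nonnegative edge
costs $c$. As usual for polynomial-time algorithms, the costs are rationals
written in binary. We scale them to integers. For $F\subseteq E$ put
$c(F)=\sum_{e\in F}c(e)$.

For $A\subseteq V$, let $\delta(A)$ be the set of edges with exactly one endpoint
in $A$. For $R\subseteq V$, we use two edge sets of the induced subgraph $G[R]$:
\begin{align*}
\delta_R(A)&=\{\text{edges of $G[R]$ with exactly one endpoint in $A$}\},\\
E_R(A)&=\{\text{edges of $G[R]$ with at least one endpoint in $A$}\}.
\end{align*}

\begin{definition}[Threshold minimum edge cut]
An instance of \TMEC{} consists of $G$, $c$, a root $s\in V$, terminals
$T\subseteq V\setminus\{s\}$, and an integer $1\le k\le |T|$. A set $X\subseteq V$
is feasible if $s\notin X$ and $|X\cap T|\ge k$. The goal is to minimize
$c(\delta(X))$ over feasible sets, and $\OPT$ denotes the minimum.
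\end{definition}

We fix the rational number $L=1+\sum_{i=1}^k 1/i$, which satisfies
\[
1+\ln(k+1)\le L\le 2+\ln k.
\]

\section{General-Graph Threshold Minimum Edge Cut}

Consider the vertices that cannot be reached from $s$ along edges of positive
cost. If they include $k$ terminals, they form a feasible set of cost zero, and we
return it. Otherwise every feasible set has positive cost. From now on we
assume $\OPT\ge1$.

\subsection{A Linear Program with Conditional Budgets}

For a fixed number $B>0$, let $P(B)$ be the following linear system in the
variables $y_t$, $d_t(v)$, $x_e$, and $x_{t,e}$. Here $t$ ranges over $T$, $v$
over $V$, and $e=\{u,v\}$ over $E$.
\begin{gather}
0\le y_t\le 1,\qquad \sum_{t\in T}y_t=k, \label{eq:quota}\\
d_t(t)=0,\qquad d_t(s)=y_t,\qquad
|d_t(u)-d_t(v)|\le x_{t,e}\le x_e, \label{eq:length}\\
\sum_{e\in E}c(e)\,x_e\le B, \label{eq:budget}\\
\sum_{e\in E}c(e)\,x_{t,e}\le B\,y_t. \label{eq:conditional}
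\end{gather}
One can think of $x$ as a fractional cut, of $x_{t,\cdot}$ as the part of it that
keeps $t$ at distance $y_t$ from the root, and of $d_t$ as distance from $t$.
Constraint~\eqref{eq:conditional} is the conditional budget of $t$.

\begin{lemma}[Relaxation]
\label{lem:lp}
In polynomial time one can find a number $B$ with $0<B\le\OPT$ and a solution of
$P(B)$.
\end{lemma}

\begin{proof}
Let $X^\star$ be an optimal set. Put $y_t=1$ for exactly $k$ terminals in
$X^\star$ and $y_t=0$ for all other terminals. Let $x$ be the indicator vector of
$\delta(X^\star)$, and put $x_{t,e}=y_tx_e$. Let $d_t$ be $0$ on $X^\star$ and $y_t$
outside it. These values solve $P(\OPT)$. Increasing $B$ only relaxes the system.
Hence binary search in $\{1,\dots,c(E)\}$, with one linear program per step, finds
the least positive integer $B$ for which $P(B)$ has a solution, and $B\le\OPT$.
\end{proof}

We fix this $B$ and this solution for the rest of the section.

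\subsection{One Pass of Region Growing}

The next lemma finds a ball that is cheap in two senses. Its boundary in $G$ is
bounded in terms of $B$. Its boundary in the remaining graph $G[R]$ is bounded in
terms of the part of the fractional cut that it touches there.

\begin{lemma}[One ball]
\label{lem:ball}
Given $R\subseteq V$ and a terminal $t$ with $y_t>0$, one can find in polynomial
time a set $A\subseteq V$ with $t\in A$, $s\notin A$, and
\begin{align}
c(\delta(A))&\le LB, \label{eq:whole}\\
y_t\,c(\delta_R(A))&\le
L\Bigl(\frac{B\,y_t}{k}+\sum_{e\in E_R(A)}c(e)\,x_e\Bigr). \label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
For $0\le r<1$ let $A(r)=\{v\in V: d_t(v)\le r\,y_t\}$. By~\eqref{eq:length}, this
set contains $t$ and avoids $s$. An edge $e=\{u,v\}$ belongs to $\delta(A(r))$
only if $r\,y_t$ lies between $d_t(u)$ and $d_t(v)$. Therefore
\begin{equation}
\label{eq:interval}
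\{r: e\in\delta(A(r))\}\ \text{ has length at most }\ x_{t,e}/y_t.
\end{equation}
Summing over the edges and using~\eqref{eq:conditional} gives
$\int_0^1c(\delta(A(r)))\,dr\le B$. Now define
\[
W(r)=\frac Bk+\int_0^r c(\delta_R(A(\rho)))\,d\rho .
\]
This function is positive, continuous, and piecewise linear. It satisfies
$W(0)=B/k$ and, since $\delta_R(\cdot)\subseteq\delta(\cdot)$, also
$W(1)\le B/k+B$. Hence
\[
\int_0^1\left(\frac{c(\delta(A(r)))}{B}+\frac{c(\delta_R(A(r)))}{W(r)}\right)dr
\le 1+\ln\frac{W(1)}{W(0)}\le 1+\ln(k+1)\le L.
\]
So for some $r\in[0,1)$ both terms of the integrand are at most $L$. Let $A=A(r)$.
The first term gives~\eqref{eq:whole}. For $\rho\le r$ we have
$\delta_R(A(\rho))\subseteq E_R(A)$, so~\eqref{eq:interval} and $x_{t,e}\le x_e$
imply
\[
y_t\,W(r)\le\frac{B\,y_t}{k}+\sum_{e\in E_R(A)}c(e)\,x_e .
\]
Thus the second term gives~\eqref{eq:local}. There are at most $n$ distinct sets
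$A(r)$, and we find $A$ by testing \eqref{eq:whole} and~\eqref{eq:local} on each.
\end{proof}

We now carve out clusters, starting with $R_1=V$. As long as $R_i$ contains a
terminal $t$ with $y_t>0$, let $t_i$ be such a terminal with the largest $y_t$.
Apply Lemma~\ref{lem:ball} to $R_i$ and $t_i$ to get a ball $A_i$, and put
\[
C_i=A_i\cap R_i,\qquad R_{i+1}=R_i\setminus A_i .
\]
The clusters $C_i$ are disjoint and avoid $s$. Since $t_i\in C_i$, there are at
most $|T|$ rounds. Write
\[
z_i=y_{t_i},\qquad \tau_i=|C_i\cap T|,\qquad b_i=c(\delta(C_i)).
\]
Note that $1\ge z_1\ge z_2\ge\cdots>0$ and $\tau_i\ge1$, and that $b_i$ is measured
in the whole graph $G$.

\begin{lemma}[The clusters form a cheap fractional cover]
\label{lem:cover}
We have
\[
\sum_i z_i\tau_i\ge k
\qquad\text{and}\qquad
\sum_i z_ib_i\le 4LB.
\]
\end{lemma}

\begin{proof}
Every terminal $t$ with $y_t>0$ lies in some cluster $C_i$, and then $y_t\le z_i$
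by the choice of $t_i$. So the first inequality follows from~\eqref{eq:quota}.

An edge of $E_{R_i}(A_i)$ loses an endpoint in round $i$, so these edge sets are
disjoint. The terminals $t_i$ are distinct, so $\sum_iz_i\le k$. Summing
\eqref{eq:local} over all rounds and using~\eqref{eq:budget} gives
\[
\sum_i z_i\,c(\delta_{R_i}(A_i))\le L(B+B)=2LB.
\]
Consider an edge $e$ on the boundary of some cluster, and let $i$ be the first
round that removes an endpoint of $e$. Both endpoints lie in $R_i$, and they do not
both lie in $C_i$. Hence $e\in\delta_{R_i}(A_i)$. The edge $e$ is on the boundary
of at most two clusters, each of index at least $i$. It therefore contributes at
most $2z_i\,c(e)$ to $\sum_jz_jb_j$. So this sum is at most $2\cdot2LB$.
\end{proof}

\subsection{The Approximation Algorithm}

\begin{algorithm}[H]
\caption{General-graph \TMEC{} by region growing}
\label{alg:main}
\begin{algorithmic}[1]
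\Require A \TMEC{} instance with $\OPT>0$.
\State Compute $B$ and a solution of $P(B)$ by Lemma~\ref{lem:lp}.
\State Construct the balls $A_i$ and the clusters $C_i$ as above.
\State List the clusters in nondecreasing order of $b_i/\tau_i$.
\State Take the shortest prefix of the list that contains at least $k$ terminals.
\State Let $C_j$ be the last cluster of this prefix, and let $I$ index its other clusters.
\State Return $X=A_j\cup\bigcup_{i\in I}C_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General-graph \TMEC{} approximation]
\label{thm:main}
For \TMEC{} on undirected graphs with nonnegative edge costs, a deterministic
polynomial-time algorithm finds a feasible set $X$ with
\[
c(\delta(X))\le(10+5\ln k)\OPT .
\]
In particular, it is an $O(\log n)$ approximation.
\end{theorem}

\begin{proof}
The case $\OPT=0$ was handled at the start of this section. Otherwise we run
Algorithm~\ref{alg:main}, which takes polynomial time. The prefix exists because
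$\sum_i\tau_i\ge\sum_iz_i\tau_i\ge k$. The set $X$ avoids $s$ and contains every
cluster of the prefix, so it is feasible.

Put $\lambda=b_j/\tau_j\ge0$. By the ordering, $b_i-\lambda\tau_i$ is nonpositive
for $i\in I$ and nonnegative for $i\notin I$. Using in turn
$\sum_{i\in I}\tau_i<k$, the bounds $0\le z_i\le1$, and Lemma~\ref{lem:cover}, we
get
\[
\sum_{i\in I}b_i-\lambda k
\;\le\;\sum_{i\in I}(b_i-\lambda\tau_i)
\;\le\;\sum_i z_i(b_i-\lambda\tau_i)
\;\le\;4LB-\lambda k .
\]
Thus $\sum_{i\in I}b_i\le4LB$. An edge that leaves a union of sets leaves at least
one of them. Together with~\eqref{eq:whole}, this gives
\[
c(\delta(X))\le c(\delta(A_j))+\sum_{i\in I}b_i\le 5LB\le(10+5\ln k)\OPT .
\qedhere
\]
\end{proof}

\section{Conclusion}

The logarithmic approximation for undirected \TMEC{} does not require a
representation of all cuts by trees. Once the linear program has a conditional
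budget for each terminal, one pass of region growing and a greedy choice of
clusters suffice. The resulting algorithm is deterministic, and its ratio is
logarithmic in the quota instead of the number of vertices.

When $k=n^{o(1)}$ the ratio is $o(\log n)$, which answers in that range Duan's
question of improving on $O(\log n)$ without relaxing the quota. We do not know
whether a ratio of $o(\log n)$ is possible for all $k$.

\end{document}
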